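\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Learning speed and the arithmetic of the desire to differ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents with bounded private signals choose in sequence between two actions, each paying $k$ times the fraction of predecessors who made the same choice. For $k>1$ the public belief converges to the truth, at a speed that depends on how well $k$ is approximated by fractions. After $n$ actions, the odds against the true state are almost surely $n^{-1+o(1)}$ if $k$ is rational, but $n^{-2+o(1)}$ for almost every $k$. For every $k>1$, an explicit formula gives the time needed to reach a given confidence, up to constant factors in probability. The signals affect only the constants. If there are finitely many signals, then the number of agents among the first $n$ who use theirs is of order $\ln n$.
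\end{abstract}

This paper asks how often agents use their private information, and how fast society learns, when the desire to differ is too strong for any herd to last. The model is that of \citet{heinsalu}, which adds congestion to the herding environment of \citet{banerjee} and \citet{bhw}. An agent gains $1$ from matching a binary state and loses $k$ times the fraction of predecessors who took her action. Heinsalu shows that a moderate $k$ can make early agents ignore their signals more often, and remarks that a large $k$ breaks herding. Here $k>1$, and signals have bounded likelihood ratios but are otherwise arbitrary.

The answer depends on the arithmetic of $k$. Write $\|z\|$ for the distance from $z$ to the nearest integer, and define
\begin{equation}\label{eq:rho}
\rho(v):=\min_{b\in\{1,2,\ldots\}}\bigl(bv+\|bk\|\bigr),\qquad G(\eps):=\int_\eps^1\frac{dv}{v\rho(v)}.
\end{equation}
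The main result, Proposition~\ref{prop:main}, is that the number of agents who must act before the public odds against one of the states fall to $\eps$ is of order $G(\eps)$ in probability. This order is $1/\eps$ when $k=3/2$ and $1/\sqrt{\eps}$ when $k=\sqrt2$, however weak or strong the signals are.

Proposition~\ref{prop:rates} derives the almost sure rates. The odds against the true state after $n$ actions are $n^{-1+o(1)}$ for rational $k$. For irrational $k$ with irrationality exponent $\mu$, the exponent of decay has lower limit $\mu/(\mu-1)$ and upper limit $2$. Thus the rate is $n^{-2+o(1)}$ for almost every $k$, and numbers that are unusually close to fractions slow learning down. With finitely many signals, only logarithmically many agents ever respond to their signals. With symmetric binary signals, a typical cost induces asymptotically twice as many of them to do so as a rational cost. Above a threshold for $k$ that depends on the signals, the rates $n^{-1+o(1)}$ and $n^{-2+o(1)}$ also describe an outside observer's ex ante probability of guessing the state wrongly (Proposition~\ref{prop:mean}).

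The reason is that a signal matters only to an agent who is nearly indifferent. When the public odds against a state are $v$, this requires the difference between the two actions' shares to be within about $v$ of $1/k$. That difference is a fraction whose denominator is the number of predecessors. Fractions with denominators up to $n$ are about $n^{-2}$ apart near a typical number, but they leave a gap of order $1/n$ on each side of a simple rational. Learning must wait until this grid is fine enough.

The closest earlier work is \citet{egkr}, who give conditions under which congestion makes learning complete despite bounded signals. The insight that congestion keeps returning agents to indifference is theirs. \citet{contrarian} characterise complete learning when contrarian agents must pay for information. These results concern the limit of beliefs, and I know of no earlier result on the rate of convergence under congestion.

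Rates have been studied without payoff interdependence. \citet{vives} finds slow learning from noisily observed actions. With unbounded signals, \citet{hmt} and \citet{rv} show that speed and efficiency are governed by the tails of the signal distribution. With bounded signals, \citet{prss} show that the best error rate attainable by making some agents reveal their signals is of order $1/n$. Outside economics, the rule that agents follow between belief changes is known as first-order sigma--delta modulation of a constant input, and its connection with Farey fractions is established; see \citet{glv}. In the present model the input is a belief, which moves only when the modulator comes close to a tie.

Section~\ref{sec:model} describes the model, Section~\ref{sec:results} contains the results and Section~\ref{sec:discussion} discusses them. The appendix treats the boundary $k=1$ for symmetric binary signals, where the exponent does depend on signal quality.

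\section{Model}\label{sec:model}

The state $\theta\in\{L,R\}$ has a full-support prior. Player $i=1,2,\ldots$ sees the earlier actions and a private signal, chooses $a_i\in\{L,R\}$ and receives
\[
\mathbf 1\{a_i=\theta\}-\frac{k}{i-1}\sum_{j<i}\mathbf 1\{a_j=a_i\},
\]
where the second term is zero for player $1$. Assume $k>1$, except in the appendix.

Signals are i.i.d.\ conditional on the state. The log likelihood ratio $Z$ of a signal, in favour of $R$, satisfies $|Z|\le M$ and is not almost surely zero. This covers the four signals of \citet{heinsalu} as well as continuous signals. Signals are \emph{symmetric binary} with accuracy $q\in(\frac12,1)$ if there are two of them and each has probability $q$ in the state it favours. In that case $Z=\pm\lambda$, where $\lambda:=\ln\frac q{1-q}$.

Let $l_n$ be the public log likelihood ratio of $R$ after $n$ actions, with $l_0$ given by the prior. Let $D_n$ be the number of actions $R$ minus the number of actions $L$ among the first $n$. The \emph{lead} is $x_n:=D_n/n$, with $x_0:=0$. Put $\psi(l):=(e^l-1)/(e^l+1)$. The expected payoff of player $n+1$ from $R$ exceeds that from $L$ by
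\begin{equation}\label{eq:br}
\psi(l_n+Z)-kx_n .
\end{equation}
Players use pure best responses and break ties in any way. Only histories of positive probability are considered. A player is \emph{informative} if, given the history, she takes both actions with positive probability.

The public \emph{doubt} $v_n:=e^{-|l_n|}$ is the odds against the more likely state. The object of interest is the waiting time
\[
\tau(\eps):=\min\{n: v_n\le\eps\}.
\]

Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the signals, the prior and $k$. Up to and including Proposition~\ref{prop:main}, they can be chosen uniformly for $k$ in a compact subset of $(1,\infty)$. The elementary bounds
\begin{equation}\label{eq:psi}
\tfrac12e^{-|l|}\le\psi'(l)\le2e^{-|l|},\qquad 0<1-\psi(l)\le2e^{-l}
\end{equation}
are used throughout.

The function $\rho$ in \eqref{eq:rho} is increasing and $\rho(v)/v$ is nonincreasing. By Dirichlet's theorem, for every $Q\ge1$ some $b\le Q$ has $\|bk\|\le1/Q$. Taking $Q=v^{-1/2}$ gives
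\begin{equation}\label{eq:dir}
v\le\rho(v)\le2\sqrt v\qquad(0<v\le1).
\end{equation}
Let $b(v)$ be the smallest minimiser in \eqref{eq:rho}. On compact subintervals of $(0,1]$, the function $\rho$ is piecewise linear with slope $b(v)$. It is often convenient to write $\Lambda:=\ln(1/\eps)$, so that $G(\eps)=\int_0^\Lambda dz/\rho(e^{-z})$. This integrand is increasing, and grows by a factor of at most $e^w$ over a distance $w$.

\section{Beliefs and waiting times}\label{sec:results}

The first lemma says that beliefs move only near indifference. It also says that they move noticeably whenever an action is not clearly favoured by public information.

\begin{lemma}\label{lem:step}
There is $h\in(0,M)$, depending only on the signals, with the following properties.
\\(a) Always $|l_{n+1}-l_n|\le M$. If $l_{n+1}\ne l_n$, then player $n+1$ is informative. If she is informative, then
\begin{equation}\label{eq:window}
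\psi(l_{n+1}-2M)\le kx_n\le\psi(l_{n+1}+2M).
\end{equation}
(b) If $kx_n\ge\psi(l_n-2h)$ and $a_{n+1}=R$, then $l_{n+1}\ge l_n+2h$. If $kx_n\le\psi(l_n+2h)$ and $a_{n+1}=L$, then $l_{n+1}\le l_n-2h$.
\\(c) If there are finitely many signals, then every informative player moves $l_n$ by at least $h$.
\end{lemma}
\begin{proof}
If $A$ is the set of signals leading to the observed action, then $l_{n+1}-l_n=\ln\E[e^Z\mid A,\theta=L]$. This lies in $[-M,M]$ and vanishes for an uninformative player. For an informative player, \eqref{eq:br} gives $\psi(l_n-M)\le kx_n\le\psi(l_n+M)$, which implies \eqref{eq:window}.

Since $\E[e^Z\mid\theta=L]=1$, there is $z_0>0$ such that both $Z<-z_0$ and $Z>z_0$ have positive probability. Let $B=\{Z\ge-z_0\}$. If $kx_n\ge\psi(l_n-z_0)$, then the set $A$ leading to $R$ is contained in $B$, and $Z$ is weakly larger on $A$ than on $B\setminus A$. So action $R$ raises $l_n$ by at least $\ln\E[e^Z\mid B,\theta=L]>0$. The argument for $L$ is symmetric. Any $2h$ below $z_0$ and these two positive bounds satisfies (b).

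An informative player splits the signals into an upper and a lower set in terms of $Z$, so either action changes $l_n$. With finitely many signals there are finitely many splits, and (c) holds after reducing $h$.
\end{proof}

Divide time into \emph{stages} by setting $N_0:=0$ and
\[
N_{s+1}:=\min\{n>N_s:|l_n-l_{N_s}|\ge h\},\qquad Y_s:=l_{N_s},\qquad V_s:=e^{-|Y_s|}.
\]
For $s\ge1$, player $N_s$ is informative. A stage must end when the lead lands close to indifference. The next lemma finds a fraction on which it can land.

\begin{lemma}\label{lem:fraction}
For every real $l$, the interval $I(l):=[\psi(l-h)/k,\ \psi(l+h)/k]$ contains a fraction with denominator at most $C/\rho(e^{-|l|})$.
\end{lemma}
\begin{proof}
By symmetry assume $l\ge0$. Put $v=e^{-l}$, $\rho=\rho(v)$ and $b=b(v)$, and let $m$ be an integer nearest to $bk$. Then $b\le m\le2kb$. Also $b$ and $m$ are coprime, since dividing both by a common factor would reduce $bv+|bk-m|$.

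By \eqref{eq:psi}, $I(l)$ has length $3\delta\ge cv$ and lies within $Cv$ of $1/k$. Choose $y$ in the middle third of $I(l)$ to maximise $g:=|my-b|$. Then
\[
g\ge m\delta/2\ge cmv,\qquad \bigl|\,g-\|bk\|/k\,\bigr|\le m|y-1/k|\le Cmv .
\]
Together these give $c\rho\le g\le C\rho$.

Choose a real $t\in[g/\delta,\ g/\delta+1/g]$ such that $t(my-b)$ is an integer. The line $\{(d,D):mD-bd=t(my-b)\}$ passes through $(t,ty)$. By coprimality it contains integer points, spaced by the vector $(m,b)$. So $(d,D)=(t+\xi m,\ ty+\xi b)$ is an integer point for some $\xi\in[0,1)$. It satisfies $|D/d-y|\le g/t\le\delta$, hence $D/d\in I(l)$. Finally, $m\le2k\rho/v$ and \eqref{eq:dir} give
\[
d\le g/\delta+1/g+m\le C(\rho/v+1/\rho)\le C/\rho.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:length}
There is $C_0$, depending only on the signals, such that on every history
\[
N_{s+1}\le\Bigl(1+\frac{C_0V_s}{k-1}\Bigr)N_s+\frac{C}{\rho(V_s)} .
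\]
\end{lemma}
\begin{proof}
Let $y=D/d\in I(Y_s)$ be the fraction from Lemma~\ref{lem:fraction}. Put $\Gamma_n=D_n-yn$ and $n_0=\max\{N_s,1\}$. Suppose $n_0\le n\le N_{s+1}-2$, so that $|l_{n+1}-l_n|<2h$. If $\Gamma_n\ge0$, then $kx_n\ge\psi(Y_s-h)\ge\psi(l_n-2h)$, and Lemma~\ref{lem:step}(b) rules out $a_{n+1}=R$. Likewise $\Gamma_n\le0$ rules out $a_{n+1}=L$. Therefore $\Gamma_n\ne0$, and
\[
\Gamma_{n+1}=\Gamma_n-1-y\ \text{ if }\Gamma_n>0,\qquad \Gamma_{n+1}=\Gamma_n+1-y\ \text{ if }\Gamma_n<0 .
\]
Since $|y|<1/k$, each step is in the direction of zero and has size between $1-1/k$ and $2$. After at most $|\Gamma_{n_0}|k/(k-1)$ steps, $\Gamma_n$ enters $(-2,2)$, and it stays there while the stage lasts. When $n$ is a multiple of $2d$, both $D_n$ and $yn$ are even integers, so $|\Gamma_n|<2$ forces $\Gamma_n=0$. Such an $n$ must exceed $N_{s+1}-2$. Hence
\[
N_{s+1}\le n_0+\frac{k}{k-1}|\Gamma_{n_0}|+2d+1 .
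\]
If $s=0$, then $|\Gamma_{n_0}|\le2$. If $s\ge1$, then \eqref{eq:window} places $kx_{N_s-1}$ in $[\psi(Y_s-2M),\psi(Y_s+2M)]$, which also contains $ky$. By \eqref{eq:psi} this interval has length at most $C_0V_s$, where $C_0=8Me^{2M}$. Thus $|\Gamma_{n_0}|\le C_0V_sN_s/k+2$. The additive constants are absorbed in $C/\rho(V_s)$, because $\rho\le2$.
\end{proof}

In particular, every stage ends. Counted in stages, the belief behaves like a random walk with drift towards the truth. From now on, probabilities are conditional on $\theta=R$ unless stated otherwise. The other state is symmetric. Put $H:=h+M$.

\begin{lemma}\label{lem:walk}
There are $\beta>0$ and $r<1$, depending only on the signals, such that the following hold.
\\(a) $h\le|Y_{s+1}-Y_s|\le H$, and given the history at $N_s$, each sign of $Y_{s+1}-Y_s$ has probability at least $\beta$.
\\(b) $\E V_s\le Cr^s$, and almost surely $\liminf Y_s/s\ge2\ln(1/r)$.
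\\(c) The expected number of $s$ with $Y_s$ in a given unit interval is at most $C$.
\\(d) After any finite stopping time, the conditional probability that $l_n$ ever falls by $z$ or more below its value at that time is at most $e^{-z}$.
\end{lemma}
\begin{proof}
The process $e^{-l_n}$ is a positive martingale, so (d) is Ville's maximal inequality. Let $\Delta=Y_{s+1}-Y_s$ and condition on the history at $N_s$. The bounds on $|\Delta|$ follow from the definition of a stage. By Lemma~\ref{lem:length} the stage has bounded length, so $\E e^{-\Delta}=1$. Therefore
\[
e^h\Pr(\Delta<0)\le1\le e^{-h}+e^H\Pr(\Delta<0),
\]
which gives (a) with $\beta=(1-e^{-h})e^{-H}$. Moreover,
\[
\E e^{-\Delta/2}=1-\tfrac12\E(1-e^{-\Delta/2})^2\le r:=1-\tfrac12(1-e^{-h/2})^2 .
\]
Iterating gives $\E e^{-Y_s/2}\le Cr^s$. Part (b) follows from $V_s\le e^{-Y_s/2}$, Markov's inequality and the Borel--Cantelli lemma. After a first visit to a unit interval, the probability of being in it $j$ stages later is at most $e^{1/2}r^j$, which gives (c).
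\end{proof}

These lemmas suffice for an upper bound on the waiting time. The lower bound uses the fact that the lead cannot freely track a belief that rises and then falls. Call informative players $n_1<n_2<n_3$ a \emph{reversal} if $l_{n_1},l_{n_3}>2M$ and $l_{n_2}>\max\{l_{n_1},l_{n_3}\}+4M$.

\begin{lemma}\label{lem:reversal}
(a) If $\Lambda\ge|l_0|+9M$, then $\tau(\eps)\ge c/\rho(\eps)$ on every history.
\\(b) If $n_1<n_2<n_3$ is a reversal and $v_{n_1},v_{n_2},v_{n_3}\le w$, then for every integer $b\ge1$,
\[
1\le4e^{2M}bw\,n_3+\|bk\|(n_3-n_1).
\]
\end{lemma}
\begin{proof}
Given $b$, let $m$ be an integer nearest to $bk$, and consider the integers
\begin{equation}\label{eq:j}
j_t:=bt-mD_t=bt(1-kx_t)+(bk-m)D_t .
\end{equation}
If player $t+1$ is informative and $l_{t+1}>2M$, then \eqref{eq:window} and \eqref{eq:psi} give $x_t>0$, hence $t\ge1$, and
\begin{equation}\label{eq:near}
0<1-kx_t\le2e^{2M}v_{t+1}.
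\end{equation}

(a) Write $\tau=\tau(\eps)$, assume by symmetry that $l_\tau\ge\Lambda$, and take $b=b(\eps)$. Let $n$ be the first time with $l_n\ge\Lambda-6M$. Then $l_n<\Lambda-5M$, and players $n$ and $\tau$ are informative. By \eqref{eq:window}, $x_{n-1}<x_{\tau-1}$. So $x_t\ne b/m$, and thus $j_t\ne0$, for some $t\in\{n-1,\tau-1\}$. By \eqref{eq:j} and \eqref{eq:near},
\[
1\le|j_t|\le2e^{8M}b\eps\tau+\|bk\|\tau\le2e^{8M}\rho(\eps)\tau .
\]

(b) Put $t_i=n_i-1$. By \eqref{eq:window}, $x_{t_2}>\max\{x_{t_1},x_{t_3}\}$. If the three integers $j_{t_i}$ had a common value $j$, then $x_{t_i}=b/m-j/(mt_i)$ would be monotone in $i$. So $|j_t-j_{t'}|\ge1$ for two of these times $t,t'$. Now use \eqref{eq:j}, \eqref{eq:near} and $|D_t-D_{t'}|\le n_3-n_1$.
\end{proof}

Part (b) says that a reversal either happens late or takes a long time. The next lemma bounds the contribution to $G$ from the levels of doubt at which it can happen late.

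\begin{lemma}\label{lem:integral}
For every $u>0$,
\[
\int_{\{v\in(0,1]\,:\,b(v)v\ge u\}}\frac{dv}{v\rho(v)}\le\frac9u .
\]
\end{lemma}
\begin{proof}
On the part of the domain where $\|b(v)k\|\le u$, we have $u\le\rho(v)\le2b(v)v=2v\rho'(v)$ almost everywhere. This part contributes at most $2\int_{\{\rho\ge u\}}\rho'/\rho^2\le2/u$.

For the rest, call $b$ a record if $\|bk\|<\|b'k\|$ for all positive integers $b'<b$. Every $b(v)$ is a record. A record $b$ with $\omega:=\|bk\|>u$ contributes at most
\[
\int_{u/b}^\infty\frac{dv}{v(bv+\omega)}\le\int_{u/b}^\infty\frac{dv}{2v\sqrt{bv\omega}}=\frac1{\sqrt{u\omega}} .
\]
At most two records have $\omega\in(2^iu,2^{i+1}u]$. Otherwise two of them, $b<b'$, would have $bk$ and $b'k$ on the same side of their nearest integers. Then $\|(b'-b)k\|<2^iu<\|b'k\|$, so $b'$ would not be a record. The total contribution is thus at most $(2/u)\sum_{i\ge0}2^{-i/2}<7/u$.
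\end{proof}

The main result determines the waiting time for every $k>1$.

\begin{prop}\label{prop:main}
Let $k>1$, and condition on either state.
\\(a) For every $\eta>0$ there are $K$ and $\eps_0>0$ such that for all $\eps<\eps_0$,
\[
\Pr\bigl(G(\eps)/K\le\tau(\eps)\le KG(\eps)\bigr)\ge1-\eta .
\]
For given signals and prior, $K$ and $\eps_0$ can be chosen uniformly for $k$ in any compact subset of $(1,\infty)$.
\\(b) Almost surely, for some finite random $K'$ and all small $\eps$,
\[
\frac{c}{\rho(\eps)}\le\tau(\eps)\le\frac{K'\ln(1/\eps)}{\rho(\eps)} .
\]
\end{prop}
\begin{proof}
\emph{Upper bounds.} Let $\sigma$ be the first $s$ with $V_s\le\eps$. Iterating Lemma~\ref{lem:length} gives
\begin{equation}\label{eq:iterate}
\tau(\eps)\le N_\sigma\le C\exp\Bigl(C\sum_{s\ge0}V_s\Bigr)\sum_{s<\sigma}\frac1{\rho(V_s)} .
\end{equation}
By Lemma~\ref{lem:walk}(b), $\E\sum_sV_s\le C$. By Lemma~\ref{lem:walk}(c), for $\Lambda\ge1$,
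\[
\E\sum_{s<\sigma}\frac1{\rho(V_s)}\le C\sum_{j=0}^{\lfloor\Lambda\rfloor}\frac1{\rho(e^{-j-1})}\le CG(\eps).
\]
Markov's inequality applied to both sums in \eqref{eq:iterate} gives $\tau(\eps)\le KG(\eps)$ with probability at least $1-\eta/2$. The last sum in \eqref{eq:iterate} is also at most $\sigma/\rho(\eps)$, and $\sigma=O(\Lambda)$ almost surely by Lemma~\ref{lem:walk}(b). With Lemma~\ref{lem:reversal}(a), this proves (b).

\emph{Lower bound in (a).} Fix integers $A$ and $J$ with $Ah>4M$ and $(1-\beta^{2A})^J\le\eta/8$. Let $W=(4AJ+4)H+|l_0|$. Assume $\Lambda\ge2W$, and put $i^*=\lfloor\Lambda/W\rfloor-1$. Define the bands and their weights
\[
B_i=[iW,(i+1)W),\qquad G_i=\int_{B_i}\frac{dz}{\rho(e^{-z})} .
\]
Since $G_0\le G_1$ and $G_{i^*+1}\le e^WG_{i^*}$,
\begin{equation}\label{eq:bands}
G(\eps)\le(2+e^W)\sum_{i=1}^{i^*}G_i .
\end{equation}

For $1\le i\le i^*$, let $\sigma_i$ be the first $s$ with $Y_s\ge(i+\frac12)W$. Split the next $2AJ$ stages into $J$ blocks of $2A$ stages each. By the choice of $W$, the belief $l_n$ stays in $B_i$ throughout these blocks. They end before stage $\sigma_{i+1}$ and before $l_n$ first reaches $\Lambda$. Call band $i$ \emph{good} if in one of its blocks $Y_s$ rises $A$ times and then falls $A$ times. The start, middle and end of such a block form a reversal. Let $T_i$ be the number of periods in the first such block.

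By Lemma~\ref{lem:walk}(a), each band fails to be good with probability at most $\eta/8$. By Markov's inequality, with probability at least $1-\eta/4$,
\begin{equation}\label{eq:good}
\sum_{i\text{ good}}G_i\ge\frac12\sum_{i=1}^{i^*}G_i .
\end{equation}
By Lemma~\ref{lem:walk}(d), for small $\eps$ the probability that $l_n$ ever reaches $-\Lambda$ is at most $\eta/4$. Suppose that it does not, and that \eqref{eq:good} holds. The reversals in the good bands then occupy disjoint time intervals before $\tau=\tau(\eps)$, so $\sum_{i\text{ good}}T_i\le\tau$.

Take a good band $i$ and any $v$ with $\ln(1/v)\in B_i$. Apply Lemma~\ref{lem:reversal}(b) with $w=e^Wv$ and $b=b(v)$. Writing $C_1=4e^{2M+W}$, it gives
\[
1\le C_1b(v)v\,\tau+\rho(v)T_i .
\]
So either $b(v)v\ge1/(2C_1\tau)$ or $1/\rho(v)\le2T_i$. Integrate over the good bands, and use Lemma~\ref{lem:integral} for the first alternative:
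\[
\sum_{i\text{ good}}G_i\le18C_1\tau+2W\sum_{i\text{ good}}T_i\le(18C_1+2W)\tau .
\]
With \eqref{eq:bands} and \eqref{eq:good}, this shows that $\tau\ge G(\eps)/K$ with probability at least $1-\eta/2$. The constants in this part do not depend on $k$.
\end{proof}

\begin{example}\label{ex:one}
If $k=m/b$ in lowest terms, then $\rho(v)=bv$ for $v\le b^{-2}$, so $G(\eps)\sim1/(b\eps)$. If $k$ is \emph{badly approximable}, meaning $\inf_bb\|bk\|>0$, then $\rho(v)\ge c\sqrt v$, and by \eqref{eq:dir} $G(\eps)$ is of order $1/\sqrt\eps$. Quadratic irrationals have this property. So the waiting time under $k=3/2$ is of the order of the square of that under $k=\sqrt2$.
\end{example}

The integral in $G$ cannot be replaced by $1/\rho(\eps)$. Suppose that $b$ is a large continued fraction denominator of $k$ and that $\omega=\|bk\|$ is much smaller than $1/b$. Then $\rho$ stays between $\omega/2$ and $2\omega$ on the whole interval $[\omega^2,\omega/b]$. So $G(\omega^2)$ exceeds $1/\rho(\omega^2)$ by a factor of at least $\frac14\ln\frac1{b\omega}$. Intuitively, the leads that can be reached at this point sweep past indifference in one direction at a time, and a new sweep starts about every $1/\omega$ periods. Every reversal of the belief has to wait for a new sweep.

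The next result translates waiting times into rates. The \emph{irrationality exponent} $\mu\in[2,\infty]$ of an irrational $k$ is the supremum of those $\nu$ for which $\|bk\|<b^{1-\nu}$ has infinitely many solutions $b$. It equals $2$ for Lebesgue almost every $k$ \citep{khinchin} and for every algebraic irrational \citep{roth}. Let $S_n$ be the number of informative players among the first $n$.

\begin{prop}\label{prop:rates}
Let $k>1$ and $\theta=R$. The following hold almost surely.
\\(a) If $k$ is rational, then $l_n/\ln n\to1$.
\\(b) If $k$ is irrational, then
\[
\liminf_{n\to\infty}\frac{l_n}{\ln n}=\frac{\mu}{\mu-1},\qquad\limsup_{n\to\infty}\frac{l_n}{\ln n}=2,
\]
where $\mu/(\mu-1)=1$ if $\mu=\infty$.
\\(c) If there are finitely many signals, then $c\ln n\le S_n\le C\ln n$ for all large $n$. For symmetric binary signals, $(2q-1)\lambda S_n/\ln n$ tends to $1$ if $k$ is rational and to $2$ if $\mu=2$.
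\end{prop}
\begin{proof}
Put $\alpha(v)=\ln\rho(v)/\ln v$. For rational $k$, Example~\ref{ex:one} gives $\alpha(v)\to1$ as $v\to0$. For irrational $k$, we claim that
\begin{equation}\label{eq:alpha}
\liminf_{v\to0}\alpha(v)=\frac12,\qquad\limsup_{v\to0}\alpha(v)=1-\frac1\mu .
\end{equation}
The lower limit is at least $\frac12$ by \eqref{eq:dir}. By Hurwitz's theorem, infinitely many reduced fractions $m/d$ satisfy $|k-m/d|<1/(2d^2)$. For such a fraction and $b<d$, we have $\|bk\|\ge\|bm/d\|-1/(2d)\ge1/(2d)$. Hence $\rho(d^{-2})\ge1/(2d)$, which proves the first equality. If $1<\nu<\mu$, then $\rho(v)\le2v^{1-1/\nu}$ at $v=b^{-\nu}$ for infinitely many $b$. If $\nu>\mu$, then $\|bk\|\ge cb^{1-\nu}$ for all $b$. Treating $b\le v^{-1/\nu}$ and $b>v^{-1/\nu}$ separately then gives $\rho(v)\ge cv^{1-1/\nu}$. This proves the second equality.

By Proposition~\ref{prop:main}(b), $\ln\tau(e^{-\Lambda})/\Lambda=\alpha(e^{-\Lambda})+o(1)$. The running maximum $l_n^*=\max_{t\le n}|l_t|$ is at least $\Lambda$ exactly when $\tau(e^{-\Lambda})\le n$. So the lower and upper limits of $l_n^*/\ln n$ are the reciprocals of the upper and lower limits of $\alpha$.

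It remains to replace $l_n^*$ by $l_n$. By Lemma~\ref{lem:walk}(b), $l_n\to\infty$. By Lemma~\ref{lem:walk}(d), the probability that $l_n$ falls below $j-\sqrt j$ after first reaching the integer $j$ is at most $e^{-\sqrt j}$. The Borel--Cantelli lemma gives $l_n/l_n^*\to1$, proving (a) and (b).

With finitely many signals, Lemma~\ref{lem:step}(c) shows that $N_s$ is the $s$th informative player, so $l_n=Y_{S_n}$. By Lemma~\ref{lem:walk}, $Y_s/s$ is eventually between two positive constants. With symmetric binary signals, every informative player reveals her signal, so $Y_s/s\to(2q-1)\lambda$ by the law of large numbers. Part (c) now follows from (a) and (b).
\end{proof}

Almost sure rates leave open the possibility that rare histories dominate the average. The last result rules this out for large costs. Let $P_n$ be the ex ante probability that an observer who sees the first $n$ actions, and names the more likely state, is wrong.

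\begin{prop}\label{prop:mean}
For every $k>1$ and $n\ge1$, $P_n\ge c/n^2$, and $P_n\ge c/n$ if $k$ is rational. There is $k_0$, depending only on the signals, such that for $k\ge k_0$,
\[
P_n=n^{-1+o(1)}\ \text{ if $k$ is rational},\qquad P_n=n^{-2+o(1)}\ \text{ if $\mu=2$}.
\]
\end{prop}
\begin{proof}
In this proof expectations are unconditional, so $P_n=\E[v_n/(1+v_n)]$. Since $\tau(v_n)\le n$, Lemma~\ref{lem:reversal}(a) gives $\rho(v_n)\ge c/n$ whenever $v_n$ is below a fixed constant. The lower bounds follow from \eqref{eq:dir} and Example~\ref{ex:one}.

For the upper bounds, suppose $\rho(v)\ge cv^{1/\gamma}$ on $(0,1]$ for some $\gamma\in[1,2]$. This always holds with $\gamma=1$. By \eqref{eq:alpha}, it holds with every $\gamma<2$ when $\mu=2$.

Let $\pi_s$ be the public probability of $R$ at time $N_s$, and let $\phi_s=\pi_s(1-\pi_s)\in[V_s/4,V_s]$. The sequence $\pi_s$ is a martingale, and $|Y_{s+1}-Y_s|\ge h$ implies $|\pi_{s+1}-\pi_s|\ge he^{-h}\phi_s$. So with $c_0=h^2e^{-2h}$, the expectation of $\phi_{s+1}$ given the history at $N_s$ is at most $\phi_s(1-c_0\phi_s)$. By Lemma~\ref{lem:length},
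\[
N_{s+1}\le\Bigl(1+\frac{4C_0\phi_s}{k-1}\Bigr)N_s+C\phi_s^{-1/\gamma},
\]
and the right side is known at time $N_s$. If $k\ge k_0:=1+8C_0/c_0$, then
\[
(1-c_0\phi_s)\Bigl(1+\frac{4C_0\phi_s}{k-1}\Bigr)^\gamma\le1 .
\]
Minkowski's inequality therefore gives
\[
\bigl(\E[\phi_{s+1}N_{s+1}^\gamma]\bigr)^{1/\gamma}\le\bigl(\E[\phi_sN_s^\gamma]\bigr)^{1/\gamma}+C,
\]
so $\E[\phi_sN_s^\gamma]\le Cs^\gamma$. When $N_{s-1}\le n<N_s$, we have $v_n\le C\phi_s$. Using Lemma~\ref{lem:walk}(b) in both states, for $n\ge2$,
\[
P_n\le C\sum_{s\ge1}\E[\phi_s\mathbf 1\{N_s>n\}]\le C\sum_{s\ge1}\min\{s^\gamma n^{-\gamma},\,r^s\}\le C\,\frac{(\ln n)^{\gamma+1}}{n^\gamma}.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

A distinction between rational and irrational costs may seem too fine to matter, but Proposition~\ref{prop:main} also has content at finite precision. If $|k-k'|\le\eps$, then $\|bk\|$ and $\|bk'\|$ differ by at most $b\eps$, so the two values of $G(\eps)$ are within a factor of two. The constants in the proposition are locally uniform in $k$. Hence every cost within $\eps$ of $3/2$ needs on the order of $1/\eps$ players to reach doubt $\eps$, and every cost within $\eps$ of $\sqrt2$ needs on the order of $1/\sqrt\eps$, whether or not that cost is rational. Learning is slow on a neighbourhood of each simple fraction.

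The results also qualify the sense in which a strong desire to differ restores the use of private information. With finitely many signals, information cascades never become permanent, yet all but logarithmically many players act as they would in one. The rates describe what the public record reveals. They do not describe the share of correct actions: by \eqref{eq:br}, the lead cannot exceed $1/k+1/n$ in absolute value, so asymptotically at least a fraction $(k-1)/(2k)$ of players choose the action that does not match the state.

The arguments use a common cost and exact observation of the numbers of earlier choices. They do not cover privately known costs or noisy counts, either of which blurs the grid of cutoffs. The ex ante error probability for $1<k<k_0$ is also left undetermined. In that range, Lemma~\ref{lem:length} allows each stage spent at an intermediate belief to multiply the waiting time by a sizeable factor, so rare histories may affect the average.

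\appendix
\section{Learning at the critical cost}

At $k=1$, a player chooses $R$ when her posterior probability of $R$ exceeds the fraction of predecessors who chose it. The minority share can now vanish, and the rate of learning depends on the signals. Let $R_n$ and $L_n$ count the two actions among the first $n$ players.

\begin{prop}\label{prop:critical}
Let $k=1$ and $\theta=R$, and let signals be symmetric binary with accuracy $q$. Then almost surely
\[
\frac{\ln L_n}{\ln n}\to\Bigl(\frac{1-q}q\Bigr)^3,\qquad\frac{l_n}{\ln n}\to1-\Bigl(\frac{1-q}q\Bigr)^3 .
\]
\end{prop}
\begin{proof}
By \eqref{eq:br}, player $2$ differs from player $1$, so $X_n:=l_n-\ln(R_n/L_n)$ is finite for $n\ge2$. Player $n+1$ chooses $R$ if $X_n+Z>0$ and $L$ if $X_n+Z<0$. An informative player has $|X_n|\le\lambda$ and reveals her signal. An uninformative player either has $X_n\ge\lambda$ and lowers $X$ by $\ln(1+1/R_n)$, or has $X_n\le-\lambda$ and raises $X$ by $\ln(1+1/L_n)$.

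Infinitely many players are informative. If not, then $l_n$ is eventually constant. An infinite run of one action would drive $X_n$ out of the region where that action is chosen, so both counts would diverge. The steps of $X_n$ would then vanish while $X_n$ crosses $(-\lambda,\lambda)$ infinitely often without entering it, which is impossible. The signals $Z_1,Z_2,\ldots$ of the informative players after player $2$ are i.i.d., so $R_n,L_n\to\infty$ almost surely.

Let the $s$th of these players have $t_s$ predecessors, and put $U_s=X_{t_s}$. Let $\Pi$ be the projection onto $[-\lambda,\lambda]$. Her action takes $X$ to $U_s+Z_s+o(1)$. A run of identical uninformative actions, possibly empty, then returns $X$ to $[-\lambda,\lambda]$ in vanishing steps. Writing $z^+=\max\{z,0\}$, we obtain
\begin{align*}
U_{s+1}&=\Pi(U_s+Z_s)+o(1),\\
\ln R_{t_{s+1}}-\ln R_{t_s}&=(U_s+Z_s-\lambda)^++o(1),\\
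\ln L_{t_{s+1}}-\ln L_{t_s}&=(-\lambda-U_s-Z_s)^++o(1).
\end{align*}

Compare $U_s$ with the Markov chain on $\{-\lambda,0,\lambda\}$ defined by $W_1=0$ and $W_{s+1}=\Pi(W_s+Z_s)$. The map $\Pi$ is $1$-Lipschitz, and two equal signals in a row send all of $[-\lambda,\lambda]$ to the same point. So for fixed $j$, $U_s-W_s\to0$ along those $s$ whose preceding $j$ signals do not alternate. The remaining $s$ have a limiting frequency that vanishes as $j\to\infty$. Hence the averages of $|U_s-W_s|$ tend to zero.

The stationary distribution of $W_s$ is $\bigl((1-q)^2,\ q(1-q),\ q^2\bigr)/\kappa$, where $\kappa=1-q+q^2$. The ergodic theorem for $(W_s,Z_s)$ gives
\[
\frac{\ln R_{t_s}}s\to\frac{\lambda q^3}\kappa,\qquad\frac{\ln L_{t_s}}s\to\frac{\lambda(1-q)^3}\kappa .
\]
Since $q>\frac12$, the first limit is also that of $\ln t_s/s$. The counts are monotone in $n$, which gives the first claim and $\ln R_n/\ln n\to1$. The second claim follows because $X_n$ is bounded.
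\end{proof}

\begin{example}
Let $q=2/3$. At $k=1$, the number of wrong actions among the first $n$ is almost surely $n^{1/8+o(1)}$, and the odds against the true state are $n^{-7/8+o(1)}$. Those odds are $n^{-1+o(1)}$ at every rational $k>1$ and $n^{-2+o(1)}$ at almost every $k>1$.
\end{example}

\end{document}
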